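# Sharp Iteration Complexity of Fixed-Penalty Semiproximal ADMM for Sparse Group Lasso Convex Clustering

Claude

*Autonomous unpublished manuscript*

Sparse group lasso convex clustering groups $n$ observations and selects features in one convex program. Chen, Kong, and Li solve it by a semiproximal alternating direction method of multipliers whose proximal term completes the weight graph, and they prove convergence without a rate. In this paper, we determine the worst-case cost of that algorithm for centered, normalized instances, a zero starting point, and a constant penalty parameter. With a suitable penalty, its KKT stopping test with tolerance $\varepsilon\le10^{-3}$ is met within $O(\sqrt n\,\varepsilon^{-3/4})$ iterations. For $n\ge\varepsilon^{-3/4}$, we construct one instance on which every penalty needs this many iterations, up to a constant factor. For $n\ge1/\varepsilon$, we find the worst-case order for each penalty, and we show that the optimally tuned cost of computing the centroids to accuracy $\varepsilon$ is $\Theta(\sqrt{n\log(1/\varepsilon)}/\varepsilon)$. The factor $\sqrt n$ comes from the proximal term: an equally cheap term replaces it by the square root of the maximum degree.

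## 1. Introduction

Convex clustering assigns a centroid to each observation and merges centroids through a convex penalty [1–3]. For high-dimensional data, Wang et al. [4] added a group lasso penalty on the features. Chen, Kong, and Li [5] studied the sparse group lasso version (SGLCC),

$$\min_{X\in\mathbb R^{n\times p}}\ \frac12\|X-A\|_F^2+\gamma_1\sum_{\ell\in\mathcal E}\omega_\ell\|X_{\ell_1\cdot}-X_{\ell_2\cdot}\|_2+\gamma_2\sum_{j=1}^p\big[(1-\alpha)u_j\|X_{\cdot j}\|_2+\alpha\|X_{\cdot j}\|_1\big].\tag{1}$$

Here $A$ is the data matrix, $\mathcal E$ is the edge set of the weight graph, the weights and tuning parameters are nonnegative, and $\alpha\le1$.

They solve (1) by the semiproximal alternating direction method of multipliers (sPADMM) [6], with step length $1.618$ and proximal matrix $nI-1_n1_n^T-J^TJ$, where $J$ is the incidence matrix of $\mathcal E$. This choice turns the linear system in each iteration into that of the complete graph, which has an explicit inverse, as in Chi and Lange [7]. Theorem 5 of [5] shows that the iterates always converge. We ask how far this theorem can be strengthened into a bound on the number of iterations.

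For general convex problems, ADMM reaches a Karush–Kuhn–Tucker (KKT) residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [8, 9], and the corresponding rate is sharp [10]. Halpern acceleration gives $O(\varepsilon^{-1})$ [11]. The closest upper bound for the unaccelerated method is due to Davis and Yin [12]. They obtain a constraint violation $o(1/k)$ after $k$ iterations when one block is strongly convex and the penalty is small enough. Linear rates hold under a calmness condition, with constants that depend on the instance [13].

Large proximal terms are known to slow splitting methods in practice [14]. Tang and Zhang [15] proved such a slowdown for linearized ADMM on strongly convex quadratics. The admissible step lengths for quadratic composite problems are studied in [16]. To our knowledge, neither the exponent $3/4$ nor the sharp dependence on $n$ below has been established before.

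Our contributions are as follows. They concern centered data, a zero start, a constant penalty $\sigma$, and $\varepsilon\le10^{-3}$. Items (1) and (2) also assume the normalization A2 of Section 3.

(1) The stopping test of [5] is met within a constant times
$$\frac1{\sigma\varepsilon}+\Big(\frac{\sigma n^2}{\varepsilon^2}\Big)^{1/3}+\sigma n\log\frac1\varepsilon$$
iterations. This order is attained for every $\sigma$ when $n\ge1/\varepsilon$. Its minimum over $\sigma$ is of order $\sqrt n\,\varepsilon^{-3/4}$, and for $n\ge\varepsilon^{-3/4}$ one instance forces this cost for all $\sigma$.

(2) For $n\ge1/\varepsilon$, the optimally tuned worst-case cost of computing the centroids to accuracy $\varepsilon$ is of order $\sqrt{n\log(1/\varepsilon)}/\varepsilon$.

(3) On every instance with bounded degree, a run that stops in $o(\sqrt n)$ iterations returns approximately the data or a single cluster. Changing the proximal matrix replaces $n$ by the maximum degree in the iteration counts above.

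Section 2 describes the algorithm, and Section 3 states the results. Section 4 proves the estimates that hold for general instances. Section 5 constructs the hard instances, and Section 6 concludes.

## 2. Preliminaries

Unmarked norms are Euclidean or Frobenius norms, or operator norms for linear maps. We write $\|x\|_P^2=\langle x,Px\rangle$ and $\Delta x^k=x^k-x^{k-1}$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

Let $KX=(JX,X,X)$. As in [5], problem (1) is written as
$$\min\ \tfrac12\|X-A\|^2+Q(V)\quad\text{subject to}\quad KX=V=(Y,Z,W),$$
where $Q(V)=Q_1(Y)+Q_2(Z)+Q_3(W)$ collects the fusion, group lasso, and lasso penalties. The function $Q$ is the support function of
$$\mathcal B=\{\Lambda=(\lambda,\mu,\xi):\ \|\lambda_{\ell\cdot}\|\le\gamma_1\omega_\ell,\ \|\mu_{\cdot j}\|\le\gamma_2(1-\alpha)u_j,\ |\xi_{ij}|\le\gamma_2\alpha\}.$$
Thus $G\in\partial Q(V)$ exactly when $G$ maximizes $\langle V,\cdot\rangle$ over $\mathcal B$. Put $B=\max_{\Lambda\in\mathcal B}\|\Lambda\|$.

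The solution $\widehat X$ has a multiplier $\widehat\Lambda\in\partial Q(K\widehat X)$ with $K^*\widehat\Lambda=A-\widehat X$. Since $\langle A-\widehat X,\widehat X\rangle=Q(K\widehat X)\ge0$, we have $\|\widehat X\|\le\|A\|$.

We treat two proximal matrices together:
$$P=nI-1_n1_n^T-J^TJ,\qquad N=n+2,\tag{2}$$
$$P=2dI-J^TJ,\qquad N=2d+2.\tag{3}$$
Choice (2) is the one in [5]. Choice (3) is the usual linearization, for graphs with maximum degree at most $d$, where $d\ge2$. Both cost $O((n+|\mathcal E|)p)$ operations per iteration. In both cases $P\succeq0$, and $\mathcal N=K^*K+P$ satisfies
$$2I\preceq\mathcal N\preceq NI,\qquad \mathcal NX=NX\ \text{ whenever }1_n^TX=0.$$

Let $R^k=KX^k-V^k$. The optimality conditions of the subproblems and the Moreau decomposition put Algorithm 1 of [5] in the form
$$X^{k+1}-A+\sigma\mathcal N\Delta X^{k+1}+K^*(\Lambda^k+\sigma R^k)=0,\tag{4}$$
$$G^{k+1}:=\Lambda^k+\sigma R^{k+1}=\Pi_{\mathcal B}(\Lambda^k+\sigma KX^{k+1})\in\partial Q(V^{k+1}),\tag{5}$$
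$$\Lambda^{k+1}=\Lambda^k+\tau\sigma R^{k+1}=(1-\tau)\Lambda^k+\tau G^{k+1}.\tag{6}$$
Throughout, $1\le\tau\le(1+\sqrt5)/2$ and $M=1+\sigma N$.

Every run is bounded. Indeed, (6) bounds $\Lambda^k$ and $R^k$, and (4) then bounds $X^k$ because $\|(I+\sigma\mathcal N)^{-1}\sigma\mathcal N\|<1$. If $\Lambda^0=0$, then $\|\Lambda^k\|\le\tau B/(2-\tau)\le5B$.

Define
$$e^k=X^k-A+K^*\Lambda^k,\qquad \pi^k=(\pi_Y^k,\pi_Z^k,\pi_W^k)=V^k-\operatorname{Prox}_Q(V^k+\Lambda^k).$$
The relative KKT residual of [5] is, with the index $k$ omitted on the right,
$$\eta_k=\max\Big\{\frac{\|JX-Y\|+\|X-Z\|+\|X-W\|}{1+\|Y\|+\|Z\|+\|W\|},\ \frac{\|e\|}{1+\|A\|},\ \frac{\|\pi_Y\|}{1+\|Y\|},\ \frac{\|\pi_Z\|}{1+\|Z\|},\ \frac{\|\pi_W\|}{1+\|W\|}\Big\}.$$
We study the two iteration counts
$$T_{\rm stop}=\min\{k:\eta_k\le\varepsilon\},\qquad T_{\rm acc}=\min\{k:\|X^k-\widehat X\|\le\varepsilon\}.$$

We also use an elementary fact. Suppose that $a_k,b\ge0$, $L\ge1$, and $a_k\le b+L(a_k-a_{k+1})$ for $k\ge k_0$. Then $a_{k+1}-b\le(1-1/L)(a_k-b)$, so
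$$a_k\le b+a_{k_0}\exp(-(k-k_0)/L)\qquad(k\ge k_0).\tag{7}$$

## 3. Complexity Properties

We use the following conditions.

**A1:** the columns of $A$ are centered, $(X^0,V^0,\Lambda^0)=0$, the penalty $\sigma>0$ is constant, $(P,N)$ is given by (2) or (3), and $0<\varepsilon\le10^{-3}$.

**A2:** $\|A\|\le1$ and $B\le1$.

The real datasets in [5] are centered, and the tolerance there is $10^{-3}$. Condition A2 fixes the unit in which $\varepsilon$ is measured. It can be arranged by dividing $A,\gamma_1,\gamma_2$ by a common number, which divides all iterates by that number.

### 3.1. Bounds for the Stopping Time

**Theorem 1.** *Let*
$$\Gamma(\sigma)=\frac1{\sigma\varepsilon}+\Big(\frac{\sigma N^2}{\varepsilon^2}\Big)^{1/3}+\sigma N\log\frac1\varepsilon.$$
*Under A1–A2, $T_{\rm stop}\le C\,\Gamma(\sigma)$. Conversely, for all $n\ge1/\varepsilon$, $p\ge1$, and $\sigma>0$, some instance satisfying A1–A2 has $T_{\rm stop}\ge c\,\Gamma(\sigma)$.*

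The three terms have different sources. The multipliers move with steps proportional to $\sigma$, which gives the first term. The centroids respond with a delay of about $\sigma N$ iterations, which gives the third. While the multipliers drift, this delay leaves a stationarity error, which gives the second. The exponent $3/4$ results from balancing the first two terms.

The next theorem shows that knowledge of the instance does not improve the tuned worst-case order.

**Theorem 2.** *Under A1–A2, the choice $\sigma_*=N^{-1/2}\varepsilon^{-1/4}$ gives*
$$T_{\rm stop}\le C\sqrt N\,\varepsilon^{-3/4}.$$
*For all $n\ge\varepsilon^{-3/4}$ and $p\ge1$, there is one instance satisfying A1–A2 on which $T_{\rm stop}\ge c\sqrt N\,\varepsilon^{-3/4}$ for every $\sigma>0$.*

### 3.2. Accuracy of the Centroids

**Theorem 3.** *Under A1–A2,*
$$T_{\rm acc}\le C\Big(\frac1{\sigma\varepsilon^2}+\sigma N\log\frac1\varepsilon\Big).$$
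*For all $n\ge1/\varepsilon$ and $p\ge1$, there is one instance satisfying A1–A2 on which the reverse inequality holds, with $c$ in place of $C$, for every $\sigma>0$. In this range, the optimally tuned worst-case cost is therefore $\Theta(\sqrt{N\log(1/\varepsilon)}/\varepsilon)$.*

The last theorem applies to arbitrary weights and tuning parameters.

**Theorem 4.** *Suppose that A1 holds, $A\ne0$, and the graph has maximum degree at most $d$. Let $X_\circ^k$ be $X^k$ with its column means removed. If $\eta_k\le\varepsilon$, then*
$$k\ge c\sqrt{\frac N{d+1}}\cdot\frac{\|X_\circ^k\|}{\|A\|}\cdot\frac{\|A-X^k\|-\varepsilon(1+\|A\|)}{\|A\|}.$$

*Remark 1.*

(1) On bounded-degree graphs, in the ranges of Theorems 2 and 3, the tuned worst-case cost with (2) exceeds that with (3) by a factor of order $\sqrt n$.

(2) The hard instances use two disjoint paths, $\gamma_2=0$, and $B<1$. For a given $\sigma$, each lower bound consists of finitely many strict inequalities between quantities continuous in $\gamma_2$. It therefore persists for any prescribed $\alpha,u$ and all sufficiently small $\gamma_2>0$.

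(3) The lower bounds concern this algorithm with a constant penalty. They do not apply to accelerated schemes with varying parameters, such as that of [17].

## 4. Convergence Analysis

### 4.1. Comparison of Two Runs

We will compare a run with its own delayed copy, as He and Yuan [8] do for $\tau=1$. The energy identity (9) below is standard [6]. For $\tau>1$ it contains a term of the wrong sign, which we control by using the linearity of (4).

**Lemma 1.** *Consider two runs of (4)–(6) for the same instance, from arbitrary starting points. Let $x_i,v_i,l_i,r_i,g_i$ be the differences of their variables $X^i,V^i,\Lambda^i,R^i,G^i$, and put*
$$E_i=\frac{\|l_i\|^2}{\tau\sigma}+\sigma\|v_i\|^2+\sigma\|x_i\|_P^2.$$
*Then $\langle g_i,v_i\rangle\ge0$ for $i\ge1$, and for every $k\ge0$,*
$$\sum_{i>k}\big(\|x_i\|^2+\sigma\|r_i\|^2+\langle g_i,v_i\rangle\big)\lesssim E_k.$$

*Proof.* The first claim is the monotonicity of $\partial Q$. For the second we may take $k=0$. Put
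$$\widetilde Kx=(Kx,P^{1/2}x),\quad \tilde v_i=(v_i,P^{1/2}x_i),\quad \tilde r_i=(r_i,0),\quad w_{i+1}=\widetilde Kx_{i+1}-\tilde v_i.$$
Then $\widetilde K^*\widetilde K=\mathcal N$ and $\widetilde Kx_i=\tilde v_i+\tilde r_i$. Using (4), we have
$$w_{i+1}=\widetilde K(x_{i+1}-x_i)+\tilde r_i,\qquad x_{i+1}+K^*l_i+\sigma\widetilde K^*w_{i+1}=0.\tag{8}$$

Take the inner product of the second equation with $2x_{i+1}$, and substitute
$$\langle l_i,v_{i+1}\rangle=\langle g_{i+1}-\sigma r_{i+1},v_{i+1}\rangle,$$
$$2\langle l_i,r_{i+1}\rangle=\frac{\|l_{i+1}\|^2-\|l_i\|^2}{\tau\sigma}-\tau\sigma\|r_{i+1}\|^2,$$
$$2\langle w_{i+1},\widetilde Kx_{i+1}\rangle=\|w_{i+1}\|^2+\|\tilde v_{i+1}+\tilde r_{i+1}\|^2-\|\tilde v_i\|^2.$$
With $D_i=2\|x_i\|^2+\sigma\|w_i\|^2$, the result is
$$E_i-E_{i+1}=D_{i+1}+2\langle g_{i+1},v_{i+1}\rangle-(\tau-1)\sigma\|r_{i+1}\|^2.\tag{9}$$

We claim that for every $m\ge1$,
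$$\sigma\sum_{i=1}^m\|r_i\|^2\le\kappa\sum_{i=1}^{m+1}D_i,\qquad \kappa=\max\Big\{\frac4{\tau^2},\frac{16}{\tau(8-\tau)}\Big\}.\tag{10}$$
By (8), the components of $\tilde r_i$ and $w_{i+1}$ orthogonal to the range of $\widetilde K$ coincide. Since $\kappa\ge1$, it remains to treat that range.

Let $f$ run through an orthonormal eigenbasis of $\mathcal N$, with eigenvalues $\nu$. The vectors $\widetilde Kf/\sqrt\nu$ form an orthonormal basis of the range. Fix one of them, let $\bar r_i,\bar w_i,\bar x_i$ be the corresponding coordinates of $\tilde r_i,w_i,\widetilde Kx_i$, and put $\theta=1/(\sigma\nu)$. The first equation of (8) and the difference of two consecutive second equations give, for $i\ge1$,
$$\bar r_i=\bar w_{i+1}-(\bar x_{i+1}-\bar x_i),\qquad \tau\bar r_i=\bar w_i-\bar w_{i+1}-\theta(\bar x_{i+1}-\bar x_i).$$
Hence
$$(\tau+\theta)\bar r_i=\bar w_i+(\theta-1)\bar w_{i+1}-2\theta(\bar x_{i+1}-\bar x_i).$$
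The triangle and Cauchy–Schwarz inequalities yield
$$\sum_{i=1}^m\bar r_i^2\le\frac{(1+|1-\theta|)^2+8\theta}{(\tau+\theta)^2}\sum_{i=1}^{m+1}(\bar w_i^2+2\theta\bar x_i^2).$$
For $\theta\le1$, the fraction equals $(2+\theta)^2/(\tau+\theta)^2\le4/\tau^2$. For $\theta\ge1$, it is at most $16/(\tau(8-\tau))$, because
$$16(\tau+\theta)^2-\tau(8-\tau)(\theta^2+8\theta)=((4-\tau)\theta-4\tau)^2.$$
Since $\sigma\theta\bar x_i^2=\langle x_i,f\rangle^2$, summing over $f$ proves (10).

On our range of $\tau$, we have $\kappa\le4$ and $(\tau-1)\kappa\le0.96$. Let $\Sigma_m=\sum_{i=1}^mD_i$. Equations (9) and (10) give $\Sigma_m\le E_0+0.96\,\Sigma_{m+1}$. If $\Sigma_m>25E_0$ for some $m$, then $\Sigma_m-25E_0$ would grow exponentially from that point on. This is impossible because both runs are bounded. Thus $\sum_iD_i\le25E_0$. Now (10) bounds the sum of $\sigma\|r_i\|^2$, and (9) bounds the sum of $\langle g_i,v_i\rangle$. ∎

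### 4.2. Decay of the Error and of the Steps

Assume A1 and $\|A\|\le1$. For $k\ge1$, define
$$\psi_k=\langle\widehat\Lambda-G^k,K\widehat X\rangle,\qquad F_k=\|X^k-\widehat X\|^2+\psi_k,\qquad U_k=\sum_{i\ge k}(F_i+\sigma\|R^i\|^2),$$
$$H_k=\sigma\big(\|R^k\|^2+\|R^{k-1}\|^2+\|\Delta X^k\|_{\mathcal N}^2\big),\qquad S_k=\sum_{i\ge k}H_i.$$
The maximizing properties of $\widehat\Lambda$ and $G^k$ give
$$0\le\psi_k\le\langle G^k-\widehat\Lambda,V^k-K\widehat X\rangle.$$

**Lemma 2.** *If also $B\le1$, then $U_k\lesssim\sigma^{-1}+M\exp(-ck/M)$.*

*Proof.* Apply Lemma 1 with the constant run $(\widehat X,K\widehat X,\widehat\Lambda)$. For $k\ge0$, this gives
$$U_{k+1}\lesssim\sigma^{-1}+\sigma N\|X^k-\widehat X\|^2+\sigma\|R^k\|^2.$$
Thus $U_1\lesssim\sigma^{-1}+M$, and $U_k\lesssim\sigma^{-1}+M(U_k-U_{k+1})$ for $k\ge1$. Apply (7). ∎

The same comparison shows that $U_1<\infty$ for any $B$. The next lemma uses the fact that $G^k$ solves a maximization problem, which is stronger than monotonicity. It plays the role of the objective descent estimates in [12], with no restriction on $\sigma$.

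**Lemma 3.** *For any $B$ and all $k\ge1$, we have $S_k\lesssim F_k+MH_k$. Moreover, $S_1\lesssim1$.*

*Proof.* Apply Lemma 1 to the run and its copy delayed by one step. Since $\Delta\Lambda^k=\tau\sigma R^k$ and $\Delta V^k=K\Delta X^k-\Delta R^k$,
$$\sum_{i>k}\big(\|\Delta X^i\|^2+\sigma\|\Delta R^i\|^2+\langle\Delta G^i,\Delta V^i\rangle\big)\lesssim H_k.\tag{11}$$
By (4) and (5),
$$b^i:=X^i-A+K^*G^i=\sigma K^*\Delta R^i-\sigma\mathcal N\Delta X^i.$$
As $\|K\|^2\le N$, the definition of $H_k$ and (11) give
$$\|b^k\|^2\lesssim MH_k,\qquad\sum_{i\ge k}\|b^i\|^2\lesssim M^2H_k.\tag{12}$$

Because $G^{i+1}$ maximizes $\langle V^{i+1},\cdot\rangle$ over $\mathcal B$, we have $\langle V^{i+1},\Delta G^{i+1}\rangle\ge0$. Write $x_i=X^i-\widehat X$ and substitute
$$V^{i+1}=K\widehat X+Kx_{i+1}-R^{i+1},$$
$$\Delta G^{i+1}=\sigma R^{i+1}+(\tau-1)\sigma R^i,\qquad K^*\Delta G^{i+1}=\Delta b^{i+1}-\Delta X^{i+1}.$$
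With $\Psi_i=\psi_i+\frac12\|x_i\|^2-\langle x_i,b^i\rangle$, we obtain
$$\sigma\langle R^{i+1},R^{i+1}+(\tau-1)R^i\rangle\le\Psi_i-\Psi_{i+1}-\langle\Delta X^{i+1},b^i\rangle.$$
Here $\Psi_i\to0$, since $F_i$ and $\|b^i\|^2$ are summable. Summing over $i\ge k$ and using (11) and (12),
$$(2-\tau)\sigma\sum_{i>k}\|R^i\|^2\le\sigma\|R^k\|^2+\Psi_k+\sum_{i\ge k}\|\Delta X^{i+1}\|\,\|b^i\|\lesssim F_k+MH_k.$$
Also $\sigma\sum_{i>k}\|\Delta X^i\|_{\mathcal N}^2\lesssim\sigma NH_k$ by (11). This proves the first claim.

Since $A$ is centered, $X^1=A/M$. Since $0\in\mathcal B$, we have $\|R^1\|\le\|KX^1\|\le\sqrt N/M$. Hence $MH_1\lesssim1$ and $\|K^*G^1\|\le1$. As $\psi_1=\langle A-\widehat X-K^*G^1,\widehat X\rangle$, we get $F_1\lesssim1$, and so $S_1\lesssim1$. ∎

**Lemma 4.** *For every $j\ge1$, we have $\sum_{i\ge j}\eta_i^2\lesssim S_j/\sigma+M^2H_j$.*

*Proof.* We have $\eta_i\lesssim\|R^i\|+\|e^i\|+\|\pi^i\|$ and $\sum_{i\ge j}\|R^i\|^2\le S_j/\sigma$. By (5) and (6),
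$$e^j=b^j+(\tau-1)\sigma K^*R^j,\qquad e^{i+1}=(1-\tau)(e^i+\Delta X^{i+1})+\tau b^{i+1}.$$
Since $|1-\tau|<0.62$, (11) and (12) give $\sum_{i\ge j}\|e^i\|^2\lesssim M^2H_j$.

It remains to bound $\pi^i$. From $V^i=\operatorname{Prox}_Q(V^i+G^i)$ we get $\|\pi^i\|\le\sigma\|R^i\|$, which suffices if $\sigma\le1$.

Let $\sigma>1$. In the rest of the proof, all differences are taken at index $i+1$. Put
$$t=1-1/\tau,\qquad V_t=V^i+t\Delta V,\qquad G_t=G^i+t\Delta G.$$
Then $\Lambda^i=G_t-t\sigma\Delta R$. Write $\operatorname{Prox}_Q(V_t+G_t)=V_t+h$, so that $G_t-h\in\partial Q(V_t+h)$. Monotonicity with respect to the two endpoints gives
$$\langle t\Delta V+h,\ t\Delta G-h\rangle\ge0,\qquad\langle(1-t)\Delta V-h,\ (1-t)\Delta G+h\rangle\ge0.$$
Adding these with weights $1-t$ and $t$ yields $\|h\|^2\le t(1-t)\langle\Delta G,\Delta V\rangle$. The proximal mapping is nonexpansive, so
$$\|\pi^i\|\le2\|\Delta V\|+\sigma\|\Delta R\|+\langle\Delta G,\Delta V\rangle^{1/2}.$$
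Finally, $\|\Delta V\|\le\sqrt N\|\Delta X\|+\|\Delta R\|$. Thus (11) gives $\sum_{i\ge j}\|\pi^i\|^2\lesssim(N+\sigma)H_j\lesssim MH_j$. ∎

### 4.3. Proofs of the General Bounds

*Proof of the upper bounds in Theorems 1 and 2.* Put $S_j'=\sum_{i\ge j}S_i$ and fix $k\ge1$. Summing Lemma 3 gives
$$S_j'\lesssim U_k+MS_j=U_k+M(S_j'-S_{j+1}')\qquad(j\ge k).$$
In particular, $S_k'\lesssim U_k+M$. By (7) and Lemma 2,
$$S_{2k}'\lesssim\Xi:=\sigma^{-1}+M\exp(-ck/M).$$
As $S_i$ is nonincreasing, $S_{3k}\lesssim\Xi/k$. Hence some $j\in[3k,4k)$ has $H_j\lesssim\Xi/k^2$. Applying Lemma 4 and averaging over $j\le i<j+k$, we obtain
$$\min_{i<5k}\eta_i^2\lesssim\frac1{\sigma^2k^2}+\frac{M^2}{\sigma k^3}+\Big(\frac M{\sigma k^2}+\frac{M^3}{k^3}\Big)\exp(-ck/M).\tag{13}$$

Take $k=\lceil C_0\Gamma(\sigma)\rceil$. We have
$$\Gamma(\sigma)\gtrsim\frac1{\sigma\varepsilon}+\Big(\frac{M^2}{\sigma\varepsilon^2}\Big)^{1/3}+M\log\frac1\varepsilon.$$
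Indeed, if $\sigma N\ge1$, then $M\le2\sigma N$. Otherwise $M\le2$ and $\sigma<1$, so the first term dominates up to a constant. For a large absolute constant $C_0$, (13) therefore gives $\min_{i<5k}\eta_i\le\varepsilon$. Finally, $\Gamma(\sigma_*)\le3\sqrt N\varepsilon^{-3/4}$. ∎

*Proof of the upper bound in Theorem 3.* By Lemma 2,
$$\min_{k\le i<2k}\|X^i-\widehat X\|^2\lesssim\frac1{\sigma k}+\frac Mk\exp(-ck/M).$$
Take $k$ to be a large multiple of $1/(\sigma\varepsilon^2)+M\log(1/\varepsilon)$. The same two cases allow $M$ to be replaced by $\sigma N$ in this sum. ∎

*Proof of Theorem 4.* Lemma 3 and rescaling give $S_1\lesssim\|A\|^2$. By Cauchy–Schwarz,
$$\|\Lambda^k\|\le\tau\sigma\sum_{i=1}^k\|R^i\|\lesssim\sqrt{\sigma k}\,\|A\|,\qquad \sqrt N\|X_\circ^k\|\le\sum_{i=1}^k\|\Delta X^i\|_{\mathcal N}\lesssim\sqrt{k/\sigma}\,\|A\|.$$
Multiplying eliminates $\sigma$ and gives $\sqrt N\|X_\circ^k\|\,\|\Lambda^k\|\lesssim k\|A\|^2$. If $\eta_k\le\varepsilon$, then
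$$\|K\|\,\|\Lambda^k\|\ge\|A-X^k\|-\varepsilon(1+\|A\|).$$
The result follows from $\|K\|^2\le2d+2$. ∎

## 5. Hard Instances

Slow modes of a path are a classical source of lower bounds for first-order methods [18]. We place such modes inside one of two clusters. The contrast between the clusters is slow to converge when $\sigma$ is large, and the path modes are slow when $\sigma$ is small.

### 5.1. Construction

Only the first column of $A$ is nonzero. The other columns remain zero throughout the run, so we omit them.

Let the graph consist of two disjoint paths, on $m=\lceil n/2\rceil$ and $n-m$ vertices. Set $\gamma_1\omega_\ell=n^{-1/2}$ on every edge and $\gamma_2=0$. Then $B<1$. Let $z$ be a centered unit vector that is constant on each path.

For $1\le j<m$, define vectors on the vertices and on the edges of the first path by
$$\varphi_j(i)=\sqrt{\tfrac2m}\cos\frac{\pi j(i-1/2)}m,\qquad\chi_j(i)=\sqrt{\tfrac2m}\sin\frac{\pi ji}m,$$
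and extend them by zero. Both families are orthonormal, and $\varphi_j$ is orthogonal to $1_n$ and $z$. Moreover,
$$J\varphi_j=s_j\chi_j,\qquad J^T\chi_j=s_j\varphi_j,\qquad s_j=2\sin\frac{\pi j}{2m}.$$
We have $s_1\le7/n$, $s_{j+1}\le2s_j$, and $s_{m-1}>1$. Thus for each $t\in[7/n,1]$, some $s_j$ lies in $[t/2,t]$. We call such a $j$ a *mode of scale $t$*.

Choose amplitudes $a_j\ge0$, supported on modes with $s_j\le1$, such that $\sum_ja_j\le1/4$. The data are
$$A=\tfrac12z+\sum_js_ja_j\varphi_j.\tag{14}$$
Then $A$ is centered and $\|A\|<0.6$. The solution is $\widehat X=z/2$, with fusion multiplier $\sum_ja_j\chi_j$.

**Lemma 5.** *Assume A1 for instance (14), and fix a mode with $s=s_j$ and $a=a_j>0$.*

*(i) If $\eta_k\le\varepsilon$ or $\|X^k-\widehat X\|\le\varepsilon$, then $k\ge\sigma N\log(1/(4\varepsilon))$.*

*(ii) If $k\le1/(4\sigma s^2)$ and $\|X^k-\widehat X\|\le\varepsilon$, then $sa\le3\varepsilon$.*

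*(iii) If $k\le1/(4\sigma s^2)$ and $\eta_k\le\varepsilon$, then $s^2a\le9\varepsilon$. If in addition $\sigma N\ge4$, then $\sigma^2Ns^3a\le30\varepsilon$.*

*Proof.* Put $\rho=\sigma N/M$. Since $\gamma_2=0$, we have $\mu^i=\xi^i=0$ and $Z^i=W^i=X^i$. If the projection in (5) is inactive on the fusion block, then $Y^i=0$ and
$$X^i=\tfrac12(1-\rho^i)z+\sum_jx_{j,i}\varphi_j,\qquad\lambda^i=\sum_j(a_j-y_{j,i})\chi_j.$$
Omitting the index $j$, each mode obeys
$$Mx_{i+1}=\sigma(N-s^2)x_i+sy_i,\qquad y_{i+1}=y_i-\tau\sigma sx_{i+1},\qquad(x_0,y_0)=(0,a).\tag{15}$$

We first verify that this recursion never activates the projection. Put
$$w_i=-\tau\sigma sx_i,\qquad\beta=\sigma(N-s^2)/M,\qquad h=\tau\sigma s^2/M.$$
Then (15) is the heavy-ball recursion [19] $w_{i+1}=\beta w_i-hy_i$, $y_{i+1}=y_i+w_{i+1}$. In one step, $\beta w_i^2+hy_i^2$ changes by
$$-\beta(w_{i+1}-w_i)^2-(2-2\beta-h)w_{i+1}^2.$$
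This is nonpositive, because $2(1-\beta)=2(1+\sigma s^2)/M\ge h$. Hence $|y_i|\le a$, and every entry of $\lambda^i$ has modulus at most $2\sqrt{2/m}\sum_ja_j\le n^{-1/2}$. The same holds for the convex combination
$$\lambda^i+\sigma JX^{i+1}=(1-1/\tau)\lambda^i+\lambda^{i+1}/\tau.$$
So (15) describes the actual run for every $\sigma$.

The components of $e^k$ and $X^k-\widehat X$ along $z$ both equal $-\rho^k/2$. Also, $\eta_k\le\varepsilon$ implies $\|e^k\|\le2\varepsilon$. Either hypothesis of (i) therefore gives
$$\rho^k\le4\varepsilon\le0.004.\tag{16}$$
Since $\log(1/\rho)\le1/(\sigma N)$, this proves (i). In particular, $k\ge1$.

Now let $1\le k\le1/(4\sigma s^2)$. Induction in (15) shows that $0\le x_i\le sa$ and $a/2\le y_i\le a$ for $i\le k$, since each step lowers $y_i$ by at most $2\sigma s^2a$. Thus $x_{i+1}\ge\beta x_i+sa/(2M)$ for $i<k$. Using $\beta\le\rho$ and $\sigma s^2\le1/4$, we get
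$$x_i\ge\frac{sa(1-\beta^i)}{2(1+\sigma s^2)}\ge\frac25sa(1-\rho^i)\qquad(i\le k).\tag{17}$$
With (16), this gives $x_k\ge sa/3$, which proves (ii).

Suppose that $\eta_k\le\varepsilon$. Since $|y_{j,k}|\le a_j$ for every mode,
$$\|X^k\|\le\|e^k\|+\|A-J^T\lambda^k\|\le2\varepsilon+\|A\|\le1.$$
The first denominator in $\eta_k$ is therefore at most $3$. Its numerator is at least $sx_k\ge s^2a/3$. Hence $s^2a\le9\varepsilon$.

Finally, let $\bar e_i=x_i-sy_i$ be the coordinate of $e^i$ in the chosen mode. By (15),
$$\bar e_0=-sa,\qquad\bar e_{i+1}=\rho\bar e_i+\sigma s^2(\tau x_{i+1}-x_i/M).$$
If $\sigma N\ge4$, then $M\beta\ge2$, so $x_i/M\le x_{i+1}/2$ for $i<k$. Using (17),
$$\bar e_k\ge-\rho^ksa+\frac{\sigma s^2}2\sum_{i=1}^k\rho^{k-i}x_i\ge-\rho^ksa+\frac{\sigma s^3a}5\big[M(1-\rho^k)-k\rho^k\big].$$
Since $\rho\le\exp(-1/M)$, we have $k\le M\log(1/\rho^k)$. By (16), the bracket is at least $M/2$, and $\rho^ksa\le\varepsilon$. Thus $2\varepsilon\ge\bar e_k\ge-\varepsilon+\sigma^2Ns^3a/10$, which completes (iii). ∎

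### 5.2. Proofs of the Lower Bounds

*Proof for Theorem 1.* It suffices to match the largest term of $\Gamma(\sigma)$. We use one mode with amplitude $1/4$. Lemma 5(i) gives the third term on any such instance.

For the first term, take a mode of scale $t=15\sqrt\varepsilon$. Then $s^2a>9\varepsilon$, so Lemma 5(iii) gives
$$T_{\rm stop}>\frac1{4\sigma t^2}=\frac1{900\,\sigma\varepsilon}.$$

If the second term is the largest, then $\varepsilon^{-1/2}\le\sigma^2N\le\varepsilon^{-2}$. In particular, $\sigma N\ge4$. Take a mode of scale
$$t=10\Big(\frac\varepsilon{\sigma^2N}\Big)^{1/3}\in[10\varepsilon,10\sqrt\varepsilon]\subset[7/n,1].$$
Then $\sigma^2Ns^3a\ge125\varepsilon/4>30\varepsilon$, so
$$T_{\rm stop}>\frac1{4\sigma t^2}=\frac1{400}\Big(\frac{\sigma N^2}{\varepsilon^2}\Big)^{1/3}.\qquad∎$$

*Proof for Theorem 2.* For each integer $i\ge0$ with $16^i\le\varepsilon^{-1/2}$, take a mode of scale $t_i=15\sqrt\varepsilon\,4^{-i}$ and give it amplitude $4^{-i}/6$. These modes exist because $7/n\le15\varepsilon^{3/4}\le t_i\le1$. They are distinct, and their amplitudes sum to less than $1/4$. The instance does not depend on $\sigma$.

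Write $\sigma=\zeta\sigma_*$ and $T_*=\sqrt N\varepsilon^{-3/4}=1/(\sigma_*\varepsilon)$. There are three cases.

(a) If $\zeta<1$, the mode of scale $t_0$ has $s^2a\ge225\varepsilon/24>9\varepsilon$. Hence $T_{\rm stop}>1/(4\sigma t_0^2)\ge T_*/900$.

(b) If $1\le\zeta\le\varepsilon^{-1/2}$, choose $i$ with $16^i\le\zeta<16^{i+1}$. Then $\sigma N\ge4$, and the mode of scale $t_i$ satisfies
$$\sigma^2Ns^3a\ge\frac{15^3}{48}\,\zeta^216^{-2i}\varepsilon>30\varepsilon.$$
Hence $T_{\rm stop}>1/(4\sigma t_i^2)\ge T_*/14400$.

(c) If $\zeta>\varepsilon^{-1/2}$, Lemma 5(i) gives $T_{\rm stop}\ge\sigma N\ge T_*$. ∎

*Proof for Theorem 3.* Take one mode of scale $26\varepsilon$ with amplitude $1/4$. Then $sa>3\varepsilon$. For every $\sigma$, Lemma 5(i)–(ii) gives
$$T_{\rm acc}\ge\max\Big\{\frac1{2704\,\sigma\varepsilon^2},\ \sigma N\log\frac1{4\varepsilon}\Big\}.\qquad∎$$

## 6. Conclusion

We have turned the convergence theorem of [5] into iteration bounds with matching examples. Under A1–A2, the optimally tuned algorithm stops after $\Theta(\sqrt n\,\varepsilon^{-3/4})$ iterations in the worst case when $n\ge\varepsilon^{-3/4}$. When $n\ge1/\varepsilon$, it needs $\Theta(\sqrt{n\log(1/\varepsilon)}/\varepsilon)$ iterations to compute the centroids to accuracy $\varepsilon$. On bounded-degree graphs, no choice of a constant penalty removes the factor $\sqrt n$, whereas the proximal matrix (3) removes it at the same cost per iteration. The sharp complexity with varying penalties or warm starts is not settled here.

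## References

[1] K. Pelckmans, J. De Brabanter, J. A. K. Suykens, and B. De Moor, "Convex clustering shrinkage," in *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.

[2] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert, "Clusterpath: an algorithm for clustering using convex fusion penalties," in *International Conference on Machine Learning*, 2011.

[3] F. Lindsten, H. Ohlsson, and L. Ljung, "Clustering using sum-of-norms regularization with application to particle filter output computation," in *IEEE Statistical Signal Processing Workshop*, 2011.

[4] B. Wang, Y. Zhang, W. W. Sun, and Y. Fang, "Sparse convex clustering," *Journal of Computational and Graphical Statistics*, vol. 27, 2018.

[5] H. Chen, L. Kong, and Y. Li, "A novel convex clustering method for high-dimensional data using semiproximal ADMM," *Mathematical Problems in Engineering*, vol. 2020, Article ID 9216351, 2020.

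[6] M. Fazel, T. K. Pong, D. Sun, and P. Tseng, "Hankel matrix rank minimization with applications to system identification and realization," *SIAM Journal on Matrix Analysis and Applications*, vol. 34, 2013.

[7] E. C. Chi and K. Lange, "Splitting methods for convex clustering," *Journal of Computational and Graphical Statistics*, vol. 24, 2015.

[8] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numerische Mathematik*, vol. 130, 2015.

[9] Y. Cui, X. Li, D. Sun, and K.-C. Toh, "On the convergence properties of a majorized alternating direction method of multipliers for linearly constrained convex optimization problems with coupled objective functions," *Journal of Optimization Theory and Applications*, vol. 169, 2016.

[10] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound," arXiv:2608.16610, 2026.

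[11] D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "Accelerating preconditioned ADMM via degenerate proximal point mappings," *SIAM Journal on Optimization*, vol. 35, 2025.

[12] D. Davis and W. Yin, "Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions," *Mathematics of Operations Research*, vol. 42, 2017.

[13] D. Han, D. Sun, and L. Zhang, "Linear rate convergence of the alternating direction method of multipliers for convex composite programming," *Mathematics of Operations Research*, vol. 43, 2018.

[14] L. Chen, X. Li, D. Sun, and K.-C. Toh, "On the equivalence of inexact proximal ALM and ADMM for a class of convex composite programming," *Mathematical Programming*, vol. 185, 2021.

[15] D. Tang and T. Zhang, "On the duality gap convergence of ADMM methods," arXiv:1508.03702, 2015.

[16] "A positive answer to Glowinski's open question for convex quadratic composite problems," arXiv:2612.44127.

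[17] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, 2011.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, 1964.
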